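# On the Domain of the Resolvent for Strongly Quasiconvex Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask from how many points the proximal method that regularizes the whole bifunction can take a step, when the bifunction is only strongly quasiconvex in its second argument. Let γ be the modulus of strong quasiconvexity, η the Lipschitz-type constant, β the step size and n the dimension. We show that, under hypotheses from which Iusem and Lara deduced that the method is well defined, a step can be impossible from every point except the solution. On the other hand, for semicontinuous pseudomonotone bifunctions that are also submonotone (for instance, monotone or continuously differentiable ones), the points from which no step is possible fill at most a fraction Cn(η+1/β)/γ of each ball of ℝⁿ centered at the solution. The constant C is absolute and the order of the bound is optimal. Under the same assumptions, an inexact version of the method is well defined and linearly convergent when n(η+1/β)/γ is small relative to the error tolerance. The proof rests on an existence theorem for linearly perturbed equilibrium problems that requires no convexity.

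**Keywords** Equilibrium problems · Resolvents · Proximal point algorithms · Strong quasiconvexity · Linear perturbations

## 1 Introduction

Since Ky Fan's minimax inequality [9], the solvability of equilibrium problems has mostly been derived from convexity or quasiconvexity of the bifunction f in its second argument. The same is true of the regularized problems of the proximal point method [15], in which the successor of a point z is taken from the *resolvent*

$$J_\beta(z):=\Big\{x\in K:\ f(x,y)+\tfrac1\beta\langle x-z,\,y-x\rangle\ge0,\ \ \forall y\in K\Big\}.\tag{1.1}$$

For monotone, suitably semicontinuous bifunctions that are convex in y, this set is never empty [2,7]. Monotonicity was relaxed in [12].

Iusem and Lara [10] replaced convexity by strong quasiconvexity and a Lipschitz-type condition, and stated that the method remains well defined [10, Proposition 3.6]. However, adding a linear term may destroy quasiconvexity, so Fan's theorem does not apply to (1.1). Després and Pischke [8, Sect. 1.2 and Remark 5.2] recently pointed out that the argument is incomplete and that the statement is open, even in Euclidean spaces. In minimization one can avoid the difficulty by asking only for stationary points of the subproblems [3], but (1.1) asks for a global solution.

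In this paper we show that the statement is false, and we study the question this raises: *how large is the set* $D_\beta:=\{z\in\mathbb R^n: J_\beta(z)\ne\emptyset\}$?

Under the hypotheses of [10, Proposition 3.6], $D_\beta$ may consist of the solution $\bar x$ alone, for all β at once (Example 4.1). This is impossible if η/γ is small and f is submonotone. Submonotonicity, assumption (A7) below, holds for monotone bifunctions, for $C^1$ bifunctions and for all the examples in [10]. Adding it to those hypotheses, we prove in Theorem 3.2 that

$$\frac{|D_\beta\cap B|}{|B|}\ \ge\ \Big(1-\frac{Cn\eta}{\gamma}\Big)\Big(1+\frac{2}{\beta\gamma}\Big)^{-n}\tag{1.2}$$

for every β>0 and every ball B centered at $\bar x$, where C is an absolute constant. Together with Example 4.2, this shows that the worst-case fraction of points of B from which no step is possible has exact order $\min\{1,\,n(\eta+1/\beta)/\gamma\}$.

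Our main tool, Theorem 3.1, may be of independent interest. It applies, for instance, to any semicontinuous monotone bifunction of Lipschitz type on an *arbitrary* compact set of diameter d. After a linear perturbation drawn uniformly from a ball of radius r, the equilibrium problem has a unique solution with probability at least $1-C_0n\eta d/r$.

Two lines of earlier work are close to this theorem. First, existence without convexity is known under the triangle inequality, which is the case η=0, and under cyclic antimonotonicity [1,6]. In both cases f(x,y) dominates a difference h(y)−h(x), and one minimizes h. For η>0 there need not be such an h, and the problem can be unsolvable for an open set of perturbations.

Second, linear perturbations are known to improve the minimizers of a *single* function. Examples are Stegall's principle [19], the isolation lemma [16] and the Alexandrov–Bakelman–Pucci estimates [5]. We borrow their viewpoint. The new ingredient is Proposition 3.1, which works without a potential: a problem that is not well posed has two approximate solutions whose error is quadratic in their mutual distance.

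The paper is organized as follows. Section 2 collects notation and three standard facts from measure theory. In Sect. 3 we list the assumptions, prove the two theorems and analyze an inexact version of the method. Section 4 contains the examples.

## 2 Preliminaries and Basic Definitions

We write B(z,r) for the closed Euclidean ball and |A| for Lebesgue measure. The density of A in a ball B is $\operatorname{dens}(A;B):=|A\cap B|/|B|$. We will use the identity

$$\|\lambda x+(1-\lambda)y\|^2=\lambda\|x\|^2+(1-\lambda)\|y\|^2-\lambda(1-\lambda)\|x-y\|^2.\tag{2.1}$$

A function h on a convex set is *strongly quasiconvex with modulus* γ>0 (see [13]) if, for all x, y and all λ∈[0,1],

$$h(\lambda x+(1-\lambda)y)\le\max\{h(x),h(y)\}-\lambda(1-\lambda)\tfrac\gamma2\|x-y\|^2 .$$

A bifunction $g:X\times X\to\mathbb R$ is *monotone* if g(x,y)+g(y,x)≤0 for all x, y. It is *pseudomonotone* if g(x,y)≥0 implies g(y,x)≤0. For $v\in\mathbb R^n$ we put

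$$g_v(x,y):=g(x,y)-\langle v,y-x\rangle,\qquad S(X,g):=\{x\in X: g(x,y)\ge0,\ \forall y\in X\}.$$

The first lemma is a form of the one-dimensional Hardy–Littlewood maximal inequality.

**Lemma 2.1** *Let φ be nondecreasing on [a,b], L>0, and E a Borel set. Suppose that each t∈E is the center of an interval [t−τ,t+τ]⊆[a,b] with 0<2τ≤L(φ(t+τ)−φ(t−τ)). Then |E|≤2L(φ(b)−φ(a)).*

**Proof** Cover a compact subset of E by finitely many of the corresponding open intervals. A minimal subcover splits into two families of disjoint intervals. The increments of φ over each family add up to at most φ(b)−φ(a). □

**Lemma 2.2** *Let μ be the uniform probability measure on the unit sphere of ℝⁿ, let ‖e‖=1 and a∈ℝⁿ. Then*

$$\int\langle\theta,a\rangle\langle\theta,e\rangle\,d\mu=\frac{\langle a,e\rangle}{n},\qquad \int|\langle\theta,e\rangle|\,d\mu\le\frac1{\sqrt n},\qquad \mu\Big\{|\langle\theta,e\rangle|\ge\frac1{2\sqrt n}\Big\}\ge\frac3{16}.$$

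**Proof** The first relation follows from symmetry and implies the second. The third is the Paley–Zygmund inequality for $\langle\theta,e\rangle^2$, whose first two moments are 1/n and 3/(n(n+2)). □

**Lemma 2.3** *Let W, A⊆ℝⁿ be measurable, c>0, and let Ψ:W→A satisfy ‖Ψ(v)−Ψ(v′)‖≥c‖v−v′‖ for all v, v′∈W. Then |A|≥cⁿ|W|.*

**Proof** The inverse of Ψ is (1/c)-Lipschitz, so it multiplies outer measure by at most $c^{-n}$. □

## 3 Solvability of the Regularized Equilibrium Problems

Let K⊆ℝⁿ be nonempty, closed and convex, and let $f:K\times K\to\mathbb R$. We keep the labels of [10] for the first six assumptions.

- (A1) f(x,·) is lower semicontinuous (lsc) and f(·,y) is upper semicontinuous (usc), for all x, y∈K.
- (A2) f is pseudomonotone.
- (A3) f is jointly lsc.
- (A4) f(x,·) is strongly quasiconvex with modulus γ>0, for all x∈K.
- (A5) There is η>0 such that $f(x,z)-f(x,y)-f(y,z)\le\eta(\|x-y\|^2+\|y-z\|^2)$ for all x, y, z∈K.
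- (A6) 12η<γ.
- (A7) f is *submonotone*: for each δ>0, each point of K has a neighborhood U such that $f(y,z)+f(z,y)\le\delta\|y-z\|$ for all y, z∈U∩K.

Condition (A5) is due to Mastroeni [14]. Together with (A2), it implies

- (A0) f(x,x)=0 for all x∈K.

Under (A0), (A1), (A2) and (A4), the set S(K,f) consists of a single point $\bar x$; see [10, Proposition 3.1] or [8, Lemma 3.2 and Theorem 3.9]. Our positive results do not need (A3).

**Remark 3.1** Assumption (A7) is not made in [10]. It is modeled on Spingarn's strict submonotonicity of operators [18], and it holds in each of the following cases:

(i) f is monotone or, as in [12], $f(x,y)+f(y,x)\le c\|x-y\|^2$ for some constant c;

(ii) $f(x,y)=h(y)-h(x)+\langle T(x),y-x\rangle$, with h arbitrary and T continuous;

(iii) f satisfies (A0) and is $C^1$ on a neighborhood of K×K.

In the presence of (A5), this qualitative assumption improves itself, by the dyadic argument familiar from Young integration.

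**Lemma 3.1** *If f satisfies (A5) and (A7), then*

$$f(x,y)+f(y,x)\le2\eta\|x-y\|^2,\qquad\forall x,y\in K.\tag{3.1}$$

**Proof** Put F(x,y):=f(x,y)+f(y,x) and m:=(x+y)/2. By (A5), $F(x,y)\le F(x,m)+F(m,y)+\eta\|x-y\|^2$. Bisecting j times, we obtain equally spaced points $x=x_0,\dots,x_{2^j}=y$ with

$$F(x,y)\le\sum_iF(x_i,x_{i+1})+2\eta\|x-y\|^2.$$

Given δ>0, compactness of the segment and (A7) show that the sum is at most δ‖x−y‖ for large j. □

**Lemma 3.2** *Suppose that f satisfies (Ai) with i=1,2,4,5.*

(a) $f(\bar x,y)\ge\frac\gamma8\|y-\bar x\|^2$ *for all y∈K.*

(b) *If x∈K and* $f(x,y)\ge\langle v,y-x\rangle$ *for all y in the segment* $[x,\bar x]$*, then* $\langle v,x-\bar x\rangle\ge\frac\gamma2\|x-\bar x\|^2$.

(c) *If* $x\in J_\beta(z)$*, then* $(1+\frac{\beta\gamma}2)\|x-\bar x\|\le\|z-\bar x\|$*. Moreover,* $D_\beta$ *is closed.*

**Proof** (a) By (A4), $0\le f(\bar x,\frac{\bar x+y}2)\le f(\bar x,y)-\frac\gamma8\|y-\bar x\|^2$.

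(b) By (A2), $f(x,\bar x)\le0$. Hence, for 0<λ<1,

$$\lambda\langle v,\bar x-x\rangle\le f(x,x+\lambda(\bar x-x))\le-\lambda(1-\lambda)\tfrac\gamma2\|x-\bar x\|^2.$$

Divide by λ and let λ→0.

(c) The inequality follows from (b) with v=(z−x)/β. Closedness follows from this bound and (A1). □

### 3.1 Linear Perturbations without Convexity

In this subsection, X⊆ℝⁿ is any nonempty compact set, of diameter d. The bifunction $g:X\times X\to\mathbb R$ satisfies (A0), (A1), (A5) and (3.1) on X. Every $g_v$ then satisfies the same four conditions, with the same η. Define

$$V:=\{v\in\mathbb R^n:\ \exists\,p\in X\ \text{ with }\ g_v(p,u)\ge4\eta\|u-p\|^2,\ \forall u\in X\}.$$

This set is closed, by (A1) and compactness. For v∈V with corresponding point p, (3.1) gives $g_v(u,p)\le-2\eta\|u-p\|^2$ for all u. Hence $S(X,g_v)=\{p\}$.

Given ε≥0, we call p∈X an *ε-point of v* if

$$g_v(p,u)\ge\eta\|u-p\|^2-\varepsilon,\qquad\forall u\in X.$$

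Let p be an ε-point of v and p′ an ε′-point of v′. Testing each inequality at the other point, adding, and using (3.1), we get

$$\langle v'-v,\,p'-p\rangle\ge-\varepsilon-\varepsilon'.\tag{3.2}$$

Inequalities of this kind are familiar from enlargements of monotone operators [4].

**Proposition 3.1** *If v∉V, then there are p, q∈X with ρ:=‖p−q‖>0 that are both 18ηρ²-points of v.*

**Proof** By (A1), the gap function $m(x):=-\min_{u\in X}g_v(x,u)$ is finite and lsc. Let p minimize it over X. The set

$$Z:=\{u\in X: g_v(p,u)\le4\eta\|u-p\|^2\}$$

is compact and contains p. Let q∈Z be farthest from p, and put ρ:=‖p−q‖. Since v∉V, we have ρ>0.

Let w minimize $g_v(p,\cdot)$. Then $g_v(p,w)\le0$, so w∈Z and ‖w−p‖≤ρ. By (A5),

$$g_v(w,u)\ge g_v(p,u)-g_v(p,w)-\eta\rho^2-\eta\|u-w\|^2,\qquad\forall u\in X.$$

We distinguish two cases.

(i) If ‖u−p‖≤ρ, then ‖u−w‖≤2ρ, and the right-hand side is at least −5ηρ².

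(ii) If ‖u−p‖>ρ, then u∉Z, so $g_v(p,u)\ge4\eta\|u-p\|^2\ge\eta\|u-w\|^2$. The right-hand side is then at least −ηρ².

Thus m(p)≤m(w)≤5ηρ². Using this bound when ‖u−p‖≤ρ, and u∉Z otherwise, we obtain

$$g_v(p,u)\ge4\eta\|u-p\|^2-9\eta\rho^2,\qquad\forall u\in X.\tag{3.3}$$

This proves the claim for p. For q, combine (A5), (3.3) and $g_v(p,q)\le4\eta\rho^2$:

$$\begin{aligned}g_v(q,u)&\ge g_v(p,u)-g_v(p,q)-\eta\rho^2-\eta\|u-q\|^2\\&\ge4\eta\|u-p\|^2-14\eta\rho^2-\eta\|u-q\|^2\ \ge\ \eta\|u-q\|^2-18\eta\rho^2.\end{aligned}$$

The last step uses $\|u-q\|^2\le2\|u-p\|^2+2\rho^2$. □

So near a perturbation v∉V, approximate solutions move by ρ while the perturbation moves by about ηρ. By (3.2), their motion is almost monotone, which limits how often this can happen. This is the idea behind our first main result.

**Theorem 3.1** *Let X⊆ℝⁿ be a nonempty compact set of diameter d, and let g satisfy (A0), (A1), (A5) and (3.1) on X. Then, for every ball B⊆ℝⁿ of radius r>0,*

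$$\operatorname{dens}(V;B)\ge1-C_0\,\frac{n\eta d}{r},\qquad C_0:=14080 .$$

*In particular, if v is uniformly distributed in B, then* $S(X,g_v)$ *is a singleton with probability at least* $1-C_0n\eta d/r$.

**Proof** We may assume that d>0.

*Step 1: a reference map.* Fix $x_0\in X$. The map $v\mapsto\operatorname{argmin}_Xg_v(x_0,\cdot)$ has nonempty compact values and a closed graph, so it has a Borel selection b. Adding two minimality inequalities gives $\langle v'-v,b(v')-b(v)\rangle\ge0$. By (A5),

$$g_v(b(v),u)\ge g_v(x_0,u)-g_v(x_0,b(v))-2\eta d^2\ge-2\eta d^2,\qquad\forall u\in X.$$

Hence b(v) is a 3ηd²-point of v.

*Step 2: a random direction.* For a unit vector θ, let $E_\theta$ be the set of v∈B for which there are p≠q, both $18\eta\|p-q\|^2$-points of v, with

$$\langle\theta,p-q\rangle\ge\frac{\|p-q\|}{2\sqrt n}.$$

If p≠q is replaced by ‖p−q‖≥1/j, these conditions define a compact set of quadruples (v,θ,p,q), by (A1). Therefore $\{(v,\theta):v\in E_\theta\}$ is σ-compact.

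By Proposition 3.1 and Lemma 2.2, exchanging p and q if necessary, each v∈B∖V belongs to $E_\theta$ for a set of directions of measure at least 3/16. Fubini's theorem gives

$$|B\setminus V|\le\frac{16}3\int|E_\theta|\,d\mu(\theta).\tag{3.4}$$

*Step 3: a monotone function on each line.* Fix θ and a line v(t)=a+tθ, with $a\in\theta^\perp$, that meets B for $t\in[t_-,t_+]$. Define

$$\varphi(t):=\sup\Big\{\langle\theta,p'\rangle-\frac{\varepsilon'}{t-t'}:\ t'<t,\ \varepsilon'\ge0,\ p'\text{ is an }\varepsilon'\text{-point of }v(t')\Big\}.$$

The supremum is over a nonempty set by Step 1, and φ is nondecreasing. Let t′<t<t″, let p′ be an ε′-point of v(t′), and let p″ be an ε″-point of v(t″). By (3.2),

$$\langle\theta,p''-p'\rangle\ge-\frac{\varepsilon'+\varepsilon''}{t''-t'}\ge-\frac{\varepsilon'}{t-t'}-\frac{\varepsilon''}{t''-t}.$$

Thus $\varphi(t)\le\langle\theta,p''\rangle+\varepsilon''/(t''-t)$, and in particular φ is finite. Together with the definition of φ, this shows that every ε-point p of v(t) satisfies

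$$\varphi(t-\tau)-\frac\varepsilon\tau\le\langle\theta,p\rangle\le\varphi(t+\tau)+\frac\varepsilon\tau,\qquad\forall\tau>0.\tag{3.5}$$

*Step 4: the estimate on a line.* Suppose that $v(t)\in E_\theta$, with associated points p, q and ρ=‖p−q‖. Take

$$\tau:=144\sqrt n\,\eta\rho\ \le\ s:=144\sqrt n\,\eta d.$$

Then $18\eta\rho^2/\tau=\rho/(8\sqrt n)$. Applying (3.5) to p and to q, we get

$$\varphi(t+\tau)-\varphi(t-\tau)\ge\frac\rho{2\sqrt n}-\frac\rho{4\sqrt n}=\frac{2\tau}{1152\,n\eta}.$$

Assume first that $t_+-t_->4s$. Apply Lemma 2.1 on $[t_-+s,\,t_+-s]$ to those t that lie in $[t_-+2s,\,t_+-2s]$. It follows that

$$|\{t:v(t)\in E_\theta\}|\le4s+2304\,n\eta\,\big(\varphi(t_+-s)-\varphi(t_-+s)\big).$$

Next apply (3.5), with τ=s, to the points $b(v(t_\pm))$. Since $3\eta d^2/s=d/(48\sqrt n)$, we obtain

$$|\{t:v(t)\in E_\theta\}|\le672\sqrt n\,\eta d+2304\,n\eta\,\big\langle\theta,\,b(v(t_+))-b(v(t_-))\big\rangle.\tag{3.6}$$

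The last term is nonnegative because b is monotone. Hence (3.6) also holds when $t_+-t_-\le4s$.

*Step 5: integration.* Let ν be the outer unit normal of B and dS the surface measure on bd B (counting measure if n=1). The maps $a\mapsto v(t_\pm)$ parametrize two hemispheres, with $da=\pm\langle\theta,\nu\rangle\,dS$. Integrating (3.6) with respect to a yields

$$|E_\theta|\le336\sqrt n\,\eta d\int_{\operatorname{bd}B}|\langle\theta,\nu\rangle|\,dS+2304\,n\eta\int_{\operatorname{bd}B}\langle\theta,b-x_0\rangle\langle\theta,\nu\rangle\,dS.$$

We have $\|b-x_0\|\le d$, and bd B has area n|B|/r. By Lemma 2.2,

$$\int|E_\theta|\,d\mu\le(336+2304)\,\eta d\,\frac{n|B|}r .$$

The result now follows from (3.4). □

**Remark 3.2** Consider the zero-sum game with payoff $h_1(x_1)+\langle x_1,Ax_2\rangle-h_2(x_2)$ on a product of compact sets, where $h_1,h_2$ are real-valued and lsc and A≠0. Its saddle points solve an equilibrium problem that satisfies the hypotheses of Theorem 3.1 with η=‖A‖/2. So a uniformly random linear perturbation from a ball of radius r produces a unique saddle point in pure strategies with probability at least $1-C_0n\|A\|d/(2r)$. This bound does not depend on $h_1$ and $h_2$.

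### 3.2 The Domain of the Resolvent

We return to f and K. In the proofs we translate so that $\bar x=0$. The following result reduces the problem to a compact set.

**Proposition 3.2** *Suppose that f satisfies (Ai) with i=1,2,4,5,7. Let s>0, and let α≥0 be such that* $\eta_\alpha:=\eta+\alpha/2\le\gamma/21$*. Put*

$$g(x,y):=f(x,y)+\alpha\langle x-\bar x,y-x\rangle,\qquad X:=K\cap B(\bar x,16s/\gamma).$$

*Then g satisfies (A0), (A1), (A5) and (3.1) with constant* $\eta_\alpha$*. If ‖v‖≤s, then* $S(X,g_v)=S(K,g_v)\subseteq B(\bar x,2\|v\|/\gamma)$.

**Proof** The added term is monotone, and it contributes $\alpha\langle x-y,z-y\rangle$ to the left-hand side of (A5). With Lemma 3.1, this gives the first assertion.

Let p belong to $S(X,g_v)$ or to $S(K,g_v)$. Lemma 3.2(b), applied to v−αp, gives ‖p‖≤2‖v‖/γ. In particular, $S(K,g_v)\subseteq S(X,g_v)$.

Conversely, let $p\in S(X,g_v)$ and y∈K∖X, so that ‖p‖≤‖y‖/8. By Lemma 3.2(a) and (3.1),

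$$g_v(0,y)\ge\tfrac\gamma8\|y\|^2-s\|y\|\ge\tfrac\gamma{16}\|y\|^2,\qquad g_v(0,p)\le2\eta_\alpha\|p\|^2-g_v(p,0)\le2\eta_\alpha\|p\|^2.$$

Hence, by (A5) at (0,p,y),

$$g_v(p,y)\ge\tfrac\gamma{16}\|y\|^2-\eta_\alpha\big(3\|p\|^2+\|y-p\|^2\big)\ge\tfrac{\gamma-21\eta_\alpha}{16}\|y\|^2\ge0.\qquad\square$$

We can now prove our second main result. The balls in it are balls of ℝⁿ and need not be contained in K.

**Theorem 3.2** *Suppose that f satisfies (Ai) with i=1,2,4,5,7, and put* $C:=32C_0$*. Let β>0 and r>0.*

(a) *We have*

$$\operatorname{dens}\big(D_\beta;B(\bar x,r)\big)\ge\Big(1-\frac{Cn\eta}\gamma\Big)\Big(1+\frac2{\beta\gamma}\Big)^{-n}.$$

*In particular, the complement of* $D_\beta$ *has density at most* $n(C\eta+2/\beta)/\gamma$ *in this ball.*

(b) *For every* $z_0\in\mathbb R^n$*, the resolvent* $J_\beta(z)$ *is a singleton for all z in a closed subset of* $B(z_0,r)$ *of density at least*

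$$1-\frac{Cn}\gamma\Big(\eta+\frac1{2\beta}\Big)\Big(1+\frac{\|z_0-\bar x\|}r\Big).$$

**Proof** In each part we may assume that the lower bound is positive. The condition $\eta_\alpha\le\gamma/21$ then holds for the value of α used below. Note that the set X of Proposition 3.2 has diameter at most 32s/γ.

(a) Take α=0 and s=r/(β+2/γ). By Theorem 3.1, the set W:=V∩B(0,s) has density at least 1−Cnη/γ in B(0,s).

For v∈W, let p(v) be the unique element of $S(X,g_v)=S(K,f_v)$, and put Ψ(v):=p(v)+βv. By (1.1), $p(v)\in J_\beta(\Psi(v))$. Also ‖Ψ(v)‖≤(2/γ+β)s=r. So Ψ maps W into $D_\beta\cap B(0,r)$.

Since p(v) is a 0-point of v, (3.2) shows that p is monotone. Hence ‖Ψ(v)−Ψ(v′)‖≥β‖v−v′‖, and Lemma 2.3 gives $|D_\beta\cap B(0,r)|\ge\beta^n|W|$. This is the stated bound. The last assertion follows from $(1+t)^{-n}\ge1-nt$.

(b) Take α=1/β and $s=(\|z_0\|+r)/\beta$. For $z\in B(z_0,r)$ we have $J_\beta(z)=S(K,g_{z/\beta})=S(X,g_{z/\beta})$. Apply Theorem 3.1 to the ball $B(z_0/\beta,r/\beta)$. □

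Theorem 3.2 is informative only when η/γ<1/(Cn), which is much stronger than (A6). For mixed variational inequalities, (A6) already gives positive density in every dimension, by an argument of Alexandrov–Bakelman–Pucci type.

**Proposition 3.3** *Let* $f(x,y)=h(y)-h(x)+\langle T(x),y-x\rangle$*, where T is 2η-Lipschitz on K, and suppose that (Ai) holds for i=1,2,4,6. Then, for all β, r>0,*

$$\operatorname{dens}\big(D_\beta;B(\bar x,r)\big)\ge9^{-n}\Big(1+\frac2{\beta\gamma}\Big)^{-n}.$$

**Proof** Assumption (A5) holds with constant η. Replacing h by f(0,·) and T by T−T(0) does not change f. So we may assume that T(0)=0 and that h is lsc with $h\ge\frac\gamma8\|\cdot\|^2$.

By (A6), for each w∈ℝⁿ the function $h-\frac{3\eta}2\|\cdot\|^2-\langle w,\cdot\rangle$ has a minimizer x=x(w) on K. Then $h(y)-h(x)\ge\langle w+3\eta x,y-x\rangle$ for all y∈K. Put

$$v:=w+3\eta x+T(x),\qquad\Psi(w):=x+\beta v.$$

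We have $f(x,y)\ge\langle v,y-x\rangle$ on K, so $\Psi(w)\in D_\beta$. By Lemma 3.2(b), $\frac\gamma2\|x\|\le\|v\|\le\|w\|+5\eta\|x\|$. With (A6), this gives ‖x‖≤12‖w‖/γ and ‖v‖≤6‖w‖. Hence ‖Ψ(w)‖≤6(β+2/γ)‖w‖.

Let Δ denote differences between two values of w. Minimality gives ⟨Δw,Δx⟩≥0. Therefore ⟨Δv,Δx⟩≥0 and, by the Cauchy–Schwarz inequality,

$$\|\Delta v\|\ge\big(\|\Delta w\|^2+9\eta^2\|\Delta x\|^2\big)^{1/2}-2\eta\|\Delta x\|\ge\tfrac23\|\Delta w\|.$$

Thus $\|\Delta\Psi\|\ge\beta\|\Delta v\|\ge\frac{2\beta}3\|\Delta w\|$. Apply Lemma 2.3 on the ball ‖w‖≤r/(6(β+2/γ)). □

### 3.3 An Inexact Proximal Point Algorithm

Algorithm 2 of [10] is the iteration $x^{k+1}\in J_{\beta_k}(x^k)$. Theorem 3.2(b) suggests allowing a small displacement of the point at which the resolvent is evaluated. We measure it by a relative error criterion in the spirit of [11,17].

**Algorithm 1** Inexact resolvent iteration

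**Step 0.** Choose $x^1\in K$, σ∈]0,1] and positive numbers $\beta_k$. Set k=1.

**Step 1.** Find $z^k\in\mathbb R^n$ and $x^{k+1}\in J_{\beta_k}(z^k)$ such that $\|z^k-x^k\|\le\sigma\|x^{k+1}-x^k\|$.

**Step 2.** If $x^{k+1}=x^k$, stop: then $z^k=x^k=\bar x$. Otherwise, increase k by one and return to Step 1.

**Corollary 3.1** *Suppose that f satisfies (Ai) with i=1,2,4,5,7 and that* $6Cn(\eta+\frac1{2\beta_k})\le\sigma\gamma$ *for all k. Then Algorithm 1 is well defined. If* $x^k\ne\bar x$*, at least half of the ball* $B(x^k,\frac\sigma2\|x^k-\bar x\|)$ *consists of admissible choices of* $z^k$*. Every generated sequence satisfies*

$$\|x^{k+1}-\bar x\|\le\frac4{\beta_k\gamma}\|x^k-\bar x\|\le\frac12\|x^k-\bar x\|.$$

**Proof** The hypothesis implies $\beta_k\gamma\ge8$. If $x^k=0$, take $z^k=x^{k+1}=0$. Otherwise, since 1+2/σ≤3/σ, Theorem 3.2(b) shows that $D_{\beta_k}$ fills at least half of the stated ball. For z in that ball and $x\in J_{\beta_k}(z)$, Lemma 3.2(c) gives $\|x\|\le\|z\|/5\le\|x^k\|/2$. Hence

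$$\|z-x^k\|\le\tfrac\sigma2\|x^k\|\le\sigma\|x-x^k\|,$$

and z is admissible.

For any admissible pair, Lemma 3.2(c) gives $(1+\frac{\beta_k\gamma}2)\|x^{k+1}\|\le\|z^k\|\le2\|x^k\|+\|x^{k+1}\|$. This is the stated estimate. □

**Remark 3.3** Corollary 3.1 asserts that the steps exist, but gives no procedure for computing them. We have not optimized $C_0$. We do not know whether (A7) can be removed from Theorem 3.2, or whether Proposition 3.3 extends beyond mixed variational inequalities.

## 4 Examples of Unsolvable Regularized Problems

In both examples K=ℝⁿ, with n≥1 arbitrary, and $\bar x=0$. The bifunctions are continuous and monotone, so (A1), (A2), (A3) and (A7) hold. The first example shows that some restriction on η/γ is necessary.

**Example 4.1** Let

$$f(x,y):=\|y\|^2-\|x\|^2-\delta(x,y),\qquad\delta(x,y):=2\min\Big\{\big|\|y\|-\|x\|\big|,\ \tfrac14\|x\|\Big\}^2.$$

Since $0\le\delta(x,y)\le2\|x-y\|^2$, the bifunction is monotone and satisfies (A5) with η=2.

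For (A4), fix x, put s=‖x‖ and write f(x,y)=F(‖y‖). The function F is locally Lipschitz, with F′(t)=2t−4(t−s) if |t−s|<s/4 and F′(t)=2t if |t−s|>s/4. In both cases F′(t)≥t, so $F(t_2)-F(t_1)\ge(t_2^2-t_1^2)/2$ whenever $0\le t_1\le t_2$. Take $t_1=\|\lambda y_1+(1-\lambda)y_2\|$ and $t_2=\max\{\|y_1\|,\|y_2\|\}$. By (2.1), assumption (A4) holds with γ=1.

Now let x≠0 and $y_\pm:=(1\pm\frac14)x$. Then

$$f(x,y_+)+f(x,y_-)=-\tfrac18\|x\|^2<0,$$

while the regularization terms in (1.1) at $y_+$ and $y_-$ cancel. So x belongs to no set $J_\beta(z)$. Finally, $0\in J_\beta(z)$ means that $\|y\|^2\ge\langle z,y\rangle/\beta$ for all y, that is, z=0. Therefore

$$D_\beta=\{0\},\qquad\forall\beta>0 .$$

Thus (A1)–(A5) hold, yet Algorithm 2 of [10] cannot take a step from any point other than the solution. This disproves [10, Proposition 3.6] and settles the question left open in [8].

The second example also satisfies (A6). It shows that the estimates in Theorems 3.1 and 3.2(a) have the right order.

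**Example 4.2** Let P be the projection onto B(0,1), let 0≤η<1/48, and define

$$f(x,y):=h(y)-h(x)+2\eta\langle P(x),y-x\rangle,\qquad h(y):=\psi(\|y\|),$$

where ψ(t)=t+t(1−t)/20 for 0≤t≤1 and ψ(t)=t² for t≥1. Since P is monotone and nonexpansive, f is monotone and satisfies (A5) with constant η (with any positive constant if η=0).

We claim that (A4) holds with γ=1/4, so that (A6) holds too. It suffices to treat $q:=h+\langle c,\cdot\rangle$ with ‖c‖≤1/10. Put a:=19/20. Then ψ′(t)≥a·max{1,t} for t≠1, and ψ(t)+t²/20 is convex. Given $y_1,y_2$ and λ∈[0,1], write

$$y=\lambda y_1+(1-\lambda)y_2,\quad t_i=\|y_i\|,\quad\bar t=\lambda t_1+(1-\lambda)t_2,\quad\ell=\|y_1-y_2\|,\quad\omega=|t_1-t_2|.$$

By (2.1), $\bar t^{\,2}-\|y\|^2=\lambda(1-\lambda)(\ell^2-\omega^2)$. Hence

$$\psi(\|y\|)\le\psi(\bar t)-\tfrac a2\lambda(1-\lambda)(\ell^2-\omega^2),\qquad\psi(\bar t)\le\lambda\psi(t_1)+(1-\lambda)\psi(t_2)+\lambda(1-\lambda)\tfrac{\ell^2}{20}.$$

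The maximum of $q(y_1)$ and $q(y_2)$ exceeds their weighted mean by at least $\lambda(1-\lambda)|q(y_1)-q(y_2)|$. It follows that

$$\max\{q(y_1),q(y_2)\}-q(y)\ge\lambda(1-\lambda)\Big[\tfrac a2(\ell^2-\omega^2)+|q(y_1)-q(y_2)|-\tfrac{\ell^2}{20}\Big].$$

If ω≤ℓ/2, the bracket is at least $(\frac{3a}8-\frac1{20})\ell^2\ge\ell^2/8$. If ω>ℓ/2, then, since $t_1+t_2\ge\ell$,

$$|q(y_1)-q(y_2)|\ge a\omega\max\{1,\tfrac{t_1+t_2}2\}-\tfrac\ell{10}\ge\big(\tfrac a2-\tfrac1{10}\big)\,\ell\max\{1,\tfrac\ell2\}\ge\tfrac3{16}\ell^2,$$

and the bracket is again at least ℓ²/8. This proves the claim.

Next, $x\in J_\beta(z)$ if and only if $w:=(z-x)/\beta-2\eta P(x)$ satisfies $h(y)\ge h(x)+\langle w,y-x\rangle$ for all y. There are three cases.

(i) If x=0, this means $\|w\|\le\inf_{t>0}\psi(t)/t=1$, that is, ‖z‖≤β.

(ii) If 0<‖x‖<1, there is no such w, because ψ is strictly concave on [0,1].

(iii) If ‖x‖≥1, testing with ‖y‖=‖x‖ gives w=κx/‖x‖ for some κ≥0, and testing with y=0 gives κ≥1. Hence $\|z\|\ge r_\beta:=1+\beta(1+2\eta)$.

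So no step is possible from the shell $\beta<\|z\|<r_\beta$, and

$$\operatorname{dens}\big(D_\beta;B(0,r_\beta)\big)=\Big(1+2\eta+\frac1\beta\Big)^{-n}=\Big(1+\frac\eta{2\gamma}+\frac1{4\beta\gamma}\Big)^{-n}.\tag{4.1}$$

Since $1-(1+t)^{-n}\ge\frac12\min\{1,nt\}$ for t≥0, the complement of $D_\beta$ has density at least $\frac18\min\{1,\,n(\eta+1/\beta)/\gamma\}$ in this ball.

Multiplying f by positive constants yields all triples (γ,η,β) with 48η<γ. For larger η, the example with constant γ/50 still satisfies (A5), and its missing fraction is bounded below by an absolute constant. So the upper bound in Theorem 3.2(a), truncated at 1, is optimal up to an absolute factor, simultaneously in n, η, β and γ.

Formula (4.1) also shows that exponential decay in n is unavoidable in Proposition 3.3. On X=B(0,1), the same three cases give $S(X,f_v)=\emptyset$ for 1<‖v‖<1+2η, so the order of the bound in Theorem 3.1 is optimal as well.

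For η=0 the example is a minimization problem. Hence the sequences in Corollaries 3.2 and 3.3 of [10] need not exist, although by Lemma 3.2(c) they converge linearly whenever they do. The examples do not affect the results of [10] on its first algorithm.

## References

1. Bianchi, M., Kassay, G., Pini, R.: Existence of equilibria via Ekeland's principle. J. Math. Anal. Appl. **305**, 502–512 (2005)
2. Blum, E., Oettli, W.: From optimization and variational inequalities to equilibrium problems. Math. Stud. **63**, 123–145 (1994)
3. Brito, J.M.M., Lara, F., Yuan, J.: Beyond monotone operators: Zarantonello-type surjectivity theorems and the proximal point algorithm. arXiv:2611.23997 (2026)
4. Burachik, R.S., Iusem, A.N., Svaiter, B.F.: Enlargement of monotone operators with applications to variational inequalities. Set-Valued Anal. **5**, 159–180 (1997)
5. Caffarelli, L.A., Cabré, X.: Fully Nonlinear Elliptic Equations. American Mathematical Society, Providence (1995)
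6. Castellani, M., Giuli, M.: Ekeland's principle for cyclically antimonotone equilibrium problems. Nonlinear Anal. Real World Appl. **32**, 213–228 (2016)
7. Combettes, P.L., Hirstoaga, S.A.: Equilibrium programming in Hilbert spaces. J. Nonlinear Convex Anal. **6**, 117–136 (2005)
8. Després, L.M., Pischke, N.: On strongly quasiconvex pseudomonotone equilibrium problems in Hadamard spaces. arXiv:2606.27563 (2026)
9. Fan, K.: A minimax inequality and applications. In: Shisha, O. (ed.) Inequalities III, pp. 103–113. Academic Press, New York (1972)
10. Iusem, A., Lara, F.: Proximal point algorithms for quasiconvex pseudomonotone equilibrium problems. J. Optim. Theory Appl. **193**, 443–461 (2022)
11. Iusem, A.N., Nasri, M.: Inexact proximal point methods for equilibrium problems in Banach spaces. Numer. Funct. Anal. Optim. **28**, 1279–1308 (2007)
12. Iusem, A.N., Sosa, W.: On the proximal point method for equilibrium problems in Hilbert spaces. Optimization **59**, 1259–1274 (2010)
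13. Lara, F.: On strongly quasiconvex functions: existence results and proximal point algorithms. J. Optim. Theory Appl. **192**, 891–911 (2022)
14. Mastroeni, G.: On auxiliary principle for equilibrium problems. In: Daniele, P., Giannessi, F., Maugeri, A. (eds.) Equilibrium Problems and Variational Models, pp. 289–298. Kluwer, Dordrecht (2003)
15. Moudafi, A., Théra, M.: Proximal and dynamical approaches to equilibrium problems. In: Lecture Notes in Economics and Mathematical Systems, vol. 477, pp. 187–201. Springer, Berlin (1999)
16. Mulmuley, K., Vazirani, U.V., Vazirani, V.V.: Matching is as easy as matrix inversion. Combinatorica **7**, 105–113 (1987)
17. Solodov, M.V., Svaiter, B.F.: A hybrid projection-proximal point algorithm. J. Convex Anal. **6**, 59–70 (1999)
18. Spingarn, J.E.: Submonotone subdifferentials of Lipschitz functions. Trans. Am. Math. Soc. **264**, 77–89 (1981)
19. Stegall, C.: Optimization of functions on certain subsets of Banach spaces. Math. Ann. **236**, 171–176 (1978)
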